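\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{Covariance-Adaptive Sequential Guidance Matches Best-of-$N$\\ with Polylogarithmically Many Black-box Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can be steered by a black-box score by drawing $N$ samples and keeping the best one. For general convex scores, the known ways of reaching the same quality need either about $N$ queries or a number of queries at least linear in the dimension $d$. We show that neither cost is necessary. For every log-concave output law and every convex score, $(\log N)^3\polylog(d\log N)$ pairwise comparisons find a valid output in the best $1/N$ fraction of the model. The guarantee has no additive error and involves no Lipschitz constant, smoothness or low-dimensional structure. The algorithm runs a covariance-adaptive reverse diffusion and uses the error of its gradient estimate as the diffusion noise. For sub-Gaussian log-concave laws the exponent of $\log N$ drops to $2$, which is optimal. The target can also be reached by a small edit of a fresh sample, so diversity need not be lost. For mixtures of $M$ log-concave laws, a further factor of $M$ is sufficient and, up to logarithmic factors, necessary.
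\end{abstract}

\section{Introduction}

In black-box targeted generation, a pre-trained diffusion model must produce an output that is good under a score which can only be queried. The score may be a docking program, a laboratory measurement or a user's preference. The model is in our hands, while each query is expensive. The baseline is best-of-$N$ sampling, which spends $N$ queries to reach the best $1/N$ fraction of the model's outputs.

Lyu, Tan, Ong and Tsang~\cite{lyu} treat this task as sequential black-box optimization of the mean and covariance of the noise injected at each of $K$ diffusion steps. When the score is convex and Lipschitz as a function of the noise, they prove an $O(d^2K^4/\sqrt T)$ rate after $T$ iterations. Their experiments improve on the pre-trained model within a few hundred iterations, long before this bound is informative. This suggests a different question from that of finding the global optimum: \emph{how many queries are needed to do as well as best-of-$N$?}

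Existing theory gives no answer that is small in both $N$ and $d$. For a log-concave law and a convex score, the center-of-gravity method needs $O(\log N)$ subgradients~\cite{grunbaum,bv}, but each costs about $d$ queries~\cite{lsv}. Bounds with little dependence on $d$ either assume that few directions matter~\cite{rembo,golovin,wang} or are polynomial in a Lipschitz constant~\cite{gll}. The latter do not suffice. For a Gaussian model and the score $|\ip{a}{x}-1|$ with an unknown unit vector $a$, the target is a slab of width about $1/N$, so a bound polynomial in the inverse accuracy is polynomial in $N$.

In this paper we obtain a bound that is polylogarithmic in both parameters. Our contributions are as follows.
\begin{itemize}
\item We prove that $(\log N)^3\polylog(d\log N)$ comparisons match best-of-$N$ for every log-concave law and every convex score (Theorem~\ref{thm:main}). Convexity is required of the score as a function of the output, not of the noise. The best previous bound that we know is $\min\{O(N),\tilde O(d\log N)\}$, even for the uniform law on a general convex body.
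\item For sub-Gaussian log-concave laws, which include the noise-space setting of~\cite{lyu}, we show that the optimal exponent of $\log N$ is $2$ (Theorem~\ref{thm:sub}).
\item Lyu et al.\ name the loss of diversity as the limitation of their method. We show that the target can be reached while staying close to a fresh sample of the model (Theorem~\ref{thm:div}).
\item We determine the price of multimodality up to logarithmic factors. It is the number of log-concave components (Theorem~\ref{thm:mix}).
\end{itemize}
Related work and the sources of our tools are discussed in Appendix~\ref{app:related}.

\section{Notation and Symbols}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\B$ for the closed unit ball of the space at hand. The \emph{relative volume} of a subset of $\B$ or $\B\times\B$ is its probability under the uniform law. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. A law is \emph{isotropic} if it has mean $0$ and covariance $I$. We write $\nu_A$ for the law $\nu$ conditioned on $A$, and $W_2$ for the quadratic Wasserstein distance.

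The letters $C,c$ denote positive absolute constants. We set $L=C_0(\log 2d)^{C_0}$, where the absolute constant $C_0\ge1$ is large enough for facts (K3) and (K4) of Appendix~\ref{app:lemmas}.

\section{Approach}

\subsection{Quantile-Targeted Generation Framework}

Let $\nu$ be the output law of the pre-trained model and let $\Omega\subseteq\R^d$ be its closed support. We minimize a score $F:\Omega\to\R$. Define
\begin{equation}
q_N=\min\{t:\nu(F\le t)\ge 1/N\},\qquad S=\{x\in\Omega:F(x)\le q_N\}.
\end{equation}
An algorithm \emph{matches best-of-$N$} if it returns a point of $S$ with probability at least $0.9$. When $\nu(F=q_N)=0$, the best of $n$ samples lies in $S$ with probability at most $n/N$.

The algorithm knows $\nu$, and only queries to $F$ are counted. A \emph{comparison} asks whether $F(x)\le F(x')$ for two points of $\Omega$. Our upper bounds use only comparisons. Our lower bounds also hold for queries that return exact values.

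\subsection{Update Rule for Sequential Guidance}

For $s>0$ and $Y\in\R^d$, define the law
\begin{equation}\label{eq:post}
\nu^{Y}(dx)\ \propto\ \exp\Big(\sqrt s\,\ip{Y}{x}-\frac s2|x|^2\Big)\,\nu(dx).
\end{equation}
This is the posterior of $X\sim\nu$ given $Y=\sqrt sX+Z$, with $Z$ an independent Gaussian vector. Repeating this update is stochastic localization, which is the exact reverse diffusion up to a change of variables~\cite{montanari}. As in Eldan's original process~\cite{eldan}, we first make the current law isotropic at each step. This is the covariance adaptation. The update preserves log-concavity and the support.

To guide the process we would like to shift $Z$ along a unit descent direction $y$. Learning $y$ takes about $d$ queries. However, if $V$ is a $d\times m$ Gaussian matrix, then
\begin{equation}\label{eq:est}
\frac{VV^\top y}{|V^\top y|}=\chi\,y+Z_\perp,\qquad \chi=|V^\top y|\approx\sqrt m,
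\end{equation}
where $Z_\perp$ is a Gaussian vector of $y^\perp$ independent of $\chi$. When $m\ll d$ this vector is a very poor estimate of $y$, but it is the shifted noise that we want. It is determined by the $m$ numbers $V^\top y$.

Shifts alone make little progress when $S$ is thin. We therefore apply~\eqref{eq:est} to the relaxed score
\begin{equation}\label{eq:relaxed}
\tilde F(x)=\min_{w\in\B}F(x+\rho Uw),
\end{equation}
where $U$ is another $d\times m$ Gaussian matrix and $F=+\infty$ outside $\Omega$. We will show that $\{\tilde F\le q_N\}$ contains a ball of radius about $\sqrt{\log N}$ around the mean of $\nu_S$, however thin $S$ is. Each descent direction of $\tilde F$ then has a large margin.

Algorithm~\ref{alg} uses the parameters
\begin{gather}
\kappa=\max\{20\log N,10^6\},\qquad R=\sqrt\kappa,\label{eq:par1}\\
\rho=c_1/L,\qquad m=\lceil C_1L^2R^2\rceil,\qquad D=C_1dm,\label{eq:par2}\\
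J=\lceil R\rceil,\qquad K=\lceil 40R\rceil,\qquad s=1/(64Jm).\label{eq:par3}
\end{gather}
Here $c_1$ is a small absolute constant, and $C_1$ is a large absolute constant chosen after $c_1$. The routine \textsc{Solve} is a cutting-plane method in low dimension, given in Lemma~\ref{lem:solve}.

\begin{algorithm}[t]
\caption{Covariance-adaptive sequential guidance}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the law $\nu_0=\nu$ and the level $N$.
\FOR{$k=0,\dots,K-1$}
\STATE Pass to affine coordinates in which $\nu_k$ is isotropic.
\STATE Draw a $d\times m$ Gaussian matrix $U$ and $z\sim\mathcal N(0,D^{-4}I)$. If $|z|>1/D$, set $z=0$.
\FOR{$j=1,\dots,J$}
\STATE Draw a $d\times m$ Gaussian matrix $V_j$ and put $x_j(w,w')=z+\rho Uw+D^{-30}V_jw'$.
\STATE Run \textsc{Solve} for $F\circ x_j$ on $\{(w,w')\in\B\times\B:x_j(w,w')\in\Omega\}$, with $v=D^{-51m}$ and $\beta=1/D$. Call its output $(\hat w_j,\hat w_j')$ and store the point $x_j(\hat w_j,\hat w_j')$.
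\ENDFOR
\STATE Set $\hat Z=J^{-1/2}\sum_jV_j\hat w_j'$. Draw $X\sim\nu_k$ and set $\nu_{k+1}=\nu_k^{\sqrt sX+\hat Z}$.
\ENDFOR
\STATE {\bf Output:} the best stored point.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

Throughout, $N\ge3$. We use two assumptions.

\begin{assumption}\label{as:law}
The law $\nu$ has a log-concave density on $\R^d$.
\end{assumption}

\begin{assumption}\label{as:score}
The score $F$ is continuous and convex on $\Omega$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:law} and~\ref{as:score}, Algorithm~\ref{alg} matches best-of-$N$ using
\[
O\big(L^4(\log N)^3\log^2(2d\log N)\big)=(\log N)^3\polylog(d\log N)
\]
comparisons.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{Remark:} Only comparisons are used, so the theorem also covers strictly increasing transformations of convex scores. For the uniform law on a convex body, it finds a point of the body that is at least as good as all but a $1/N$ fraction of the volume. This is the guarantee of the center-of-gravity method. When $\log N$ is polylogarithmic in $d$, the whole run uses far fewer queries than a single finite-difference gradient.

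We call $\nu$ \emph{$\sigma$-sub-Gaussian} if, in coordinates where it is isotropic, $\E e^{\ip{\theta}{X}}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. Gaussian laws and uniform laws on boxes and ellipsoids have $\sigma=1$.

\begin{theorem}\label{thm:sub}
(a) Under Assumptions~\ref{as:law} and~\ref{as:score}, if $\nu$ is $\sigma$-sub-Gaussian, then best-of-$N$ can be matched using $O(\sigma^4L^4(\log N)^2\log^2(2d\sigma\log N))$ comparisons.

(b) Let $\nu=\mathcal N(0,I_d)$, with $N$ large and $d\ge\log N$. Every randomized algorithm that matches best-of-$N$ for all convex Lipschitz scores needs at least $c(\log N)^2/(\log\log N)^3$ exact value queries.
\end{theorem}

\textbf{Remark:} The setting analyzed in~\cite{lyu} is the case where $\nu=\mathcal N(0,I_{Kd})$ is the law of the whole noise sequence and $F$ is the cumulative score. For the quantile criterion, part (a) makes the dependence on their dimension $d$ and horizon $K$ polylogarithmic.

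\begin{theorem}\label{thm:div}
Under Assumptions~\ref{as:law} and~\ref{as:score}, let $\nu$ be isotropic and let $0<\delta\le1$. Given a sample $X_0\sim\nu$, one can use $\delta^{-3}(\log N)^6\polylog(d\log N/\delta)$ comparisons to compute a point $\hat x\in\Omega$ such that $\PP(\hat x\in S)\ge0.8$ and, always,
\[
|\hat x-X_0|\le2\sqrt{\delta d}+CL\log N .
\]
\end{theorem}

\textbf{Remark:} Two independent samples are at root mean square distance $\sqrt{2d}$. For small $\delta$ and large $d$, the edit is thus a small fraction of the spread of the model. In particular, the law of $\hat x$ is within the same distance of $\nu$ in $W_2$.

\begin{theorem}\label{thm:mix}
Let $\nu$ be a known mixture of $M$ log-concave densities, and let $F$ be continuous and convex on the support of each component. Then best-of-$N$ can be matched with $O(M)$ times the number of comparisons in Theorem~\ref{thm:main}. For large $M$ and $N\ge M$, there is such a mixture in $\R^M$ for which $cM/\log M$ exact value queries are necessary, even for linear scores.
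\end{theorem}

Theorems~\ref{thm:sub}--\ref{thm:mix} are proved in Appendix~\ref{app:rest}. The case $M=N$ shows that some assumption on the model is needed in Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}

For log-concave models and convex scores, the cost of matching best-of-$N$ is polynomial in $\log N$ and $\log d$. The optimal exponent of $\log N$ is $2$ for sub-Gaussian laws. For general log-concave laws we have only placed it between $2$ and $3$.

Our results concern the number of queries. We assume exact access to the posteriors $\nu_k$, we have not optimized the constants, and we report no experiments. The outputs lie in the support of the model, but they are not samples from $\nu_S$. Implementing the update with a learned denoiser is a natural next problem.

\appendix
\section*{\centering Appendix}

\section{Technical Lemmas}\label{app:lemmas}

We use the following known facts. In (K1)--(K4), $X$ is isotropic and log-concave in $\R^d$.
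\begin{itemize}
\item[(K1)] For a unit vector $y$, the variable $\ip{y}{X}$ is log-concave, has density at most $1$, and is nonnegative with probability at least $1/e$. Hence $\frac13\B$ lies in the interior of the support of $X$. Also $\PP(|X|\ge t\sqrt d)\le e^{1-t}$~\cite{lv}. A convex body whose uniform law is isotropic lies in $(d+1)\B$~\cite{kls}.
\item[(K2)] The density of $X$ is at most $C^d$~\cite{kl}.
\item[(K3)] $\Var f(X)\le L^2\,\E|\nabla f(X)|^2$ for every Lipschitz function $f$~\cite{klartag}.
\item[(K4)] Let $\|\cdot\|$ be a gauge, that is, a finite, nonnegative, convex and positively homogeneous function. For a Gaussian vector $Z$, we have $\E\|Z\|\le L\,\E\|X\|$~\cite{bk}.
\item[(K5)] Let $U$ be a $d\times m$ Gaussian matrix, let $g\in\R^d$ and $g'\in\R^m$ be independent Gaussian vectors, and let $h$ be continuous. The Gaussian min--max theorem~\cite{gordon,toh} gives
\[
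\PP\Big(\min_{|y|=1}\big[|U^\top y|+h(y)\big]<t\Big)\le2\,\PP\Big(|g'|+\min_{|y|=1}\big[\ip{g}{y}+h(y)\big]\le t\Big).
\]
\end{itemize}

\begin{lemma}[\textsc{Solve}]\label{lem:solve}
Let $f$ be continuous and convex on a known convex body $\Delta\subset\R^n$. Let $v,\beta\in(0,\frac12)$ and $T=\lceil3\log(1/v)\rceil$. Using $O(nT\log(nT/\beta))$ comparisons of points of $\Delta$, one can find $\hat w\in\Delta$ such that, with probability at least $1-\beta$,
\[
\vol\{w\in\Delta:f(w)<f(\hat w)\}<v\vol\Delta .
\]
\end{lemma}

\begin{proof}
We combine center-of-gravity cuts with the finite-difference separation of~\cite{lsv}. Start with $Q=\Delta$ and repeat the following at most $T$ times.

Choose coordinates in which the uniform law on $Q$ is isotropic, and put $r=1/200$. Let the \emph{pivot} $p$ be a worst point among the $2n$ points $\pm re_i$. The set $A=\{f\le f(p)\}$ contains $(r/\sqrt n)\B$. Its gauge $G$ is therefore $\ell$-Lipschitz, with $\ell=\sqrt n/r$.

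If $G(p)<1$, then $p$ is a local maximum of a convex function, and hence a global minimizer. We will output the best pivot, so in this case the conclusion holds whatever happens afterwards. Assume $G(p)=1$.

Put $a=r/(4n)$ and $h=\beta a/(4Tn^2\ell)$, and draw $x$ uniformly from $p+[-a,a]^n$. Let $d_i^\pm(x)=\pm(G(x\pm he_i)-G(x))/h$. Every $\xi\in\partial G(x)$ satisfies $d_i^-\le\xi_i\le d_i^+$. We have $d_i^+(x)=d_i^-(x+he_i)$ and $|d_i^-|\le\ell$, so $\E(d_i^+-d_i^-)\le\ell h/a$. By Markov's inequality, $|d^+-\xi|\le1/(4n)$ with probability at least $1-\beta/T$.

The values $G(x)$ and $G(x+he_i)$ lie in $[\frac12,\frac32]$. We compute them by bisection, comparing points of $3r\B\subset Q$ with $p$. With $O(n\log(nT/\beta))$ comparisons, this gives $\hat\xi$ with $|\hat\xi-\xi|\le1/(2n)$.

Since $G$ is a gauge, $\ip{\xi}{w}\le1$ on $A$ and $\ip{\xi}{x}=G(x)\ge3/4$. As $|x|\le5r/4$, we get $|\hat\xi|\ge100$; the routine stops if this inequality fails. By (K1), the halfspace $\{\ip{\hat\xi}{w}\le2\}$ contains $A\cap Q$ and excludes at least $1/e-1/50>1/3$ of the volume of $Q$. Replace $Q$ by its intersection with this halfspace.

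A point that is better than all pivots survives every cut, and $(2/3)^T<v$.
\end{proof}

\begin{lemma}[Cost of unguided noise]\label{lem:noise}
Let $\nu$ be isotropic and log-concave, and let $\nu(A)\ge e^{-\kappa}$ with $\kappa\ge1$. Then $W_2(\nu,\nu_A)\le8L\kappa$. Moreover, for $Y=\sqrt sX+Z$ as in~\eqref{eq:post},
\[
\E\log\frac1{\nu^Y(A)}\le\log\frac1{\nu(A)}+32sL^2\kappa^2 .
\]
\end{lemma}

\begin{proof}
We use the Hamilton--Jacobi method of~\cite{bgl}. Let $f$ be bounded and Lipschitz with $\E_\nu f=0$, and put $u_t(x)=\inf_{x'}[f(x')+|x-x'|^2/(2t)]$. Then $u$ is Lipschitz, and $\partial_tu=-\frac12|\nabla u|^2$ almost everywhere. By Kantorovich duality, $\frac12W_2^2(\nu,\nu_A)$ is the supremum over $f$ of $\E_{\nu_A}u_1$.

Let $a$ be a median of $u_{1/2}$ under $\nu$. We first show that $a\le8L^2$. Suppose $a>0$, and put $\zeta(t)=a-\E_\nu u_t\ge a$. For $t\le\frac12$ we have $\nu(u_t\ge a)\ge\frac12$, so $\Var u_t\ge\zeta^2/2$. By (K3), $\zeta'\ge\zeta^2/(4L^2)$. Integrating $(1/\zeta)'$ over $[0,\frac12]$ gives $1/a\ge1/(8L^2)$.

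For $t\ge\frac12$, the function $w_t=(u_t-a)_+$ vanishes with probability at least $\frac12$. Hence $\E_\nu w_t^{\kappa+1}\le2\Var(w_t^{(\kappa+1)/2})$, and (K3) gives
\[
\frac{d}{dt}\E_\nu w_t^\kappa=-\frac{2\kappa}{(\kappa+1)^2}\E_\nu\big|\nabla w_t^{(\kappa+1)/2}\big|^2\le-\frac{\kappa\,\E_\nu w_t^{\kappa+1}}{(\kappa+1)^2L^2}.
\]
Thus $n(t)=\|w_t\|_{L^\kappa(\nu)}$ satisfies $n'\le-n^2/((\kappa+1)L)^2$, and so $n(1)\le2(\kappa+1)^2L^2$. Since $\nu_A\le e^\kappa\nu$, we obtain $\E_{\nu_A}u_1\le a+e\,n(1)\le32L^2\kappa^2$. This proves the first claim.

Let $p$ and $p_A$ be the densities of $Y$ when $X\sim\nu$ and when $X\sim\nu_A$. Bayes' rule gives $\nu^Y(A)=\nu(A)p_A(Y)/p(Y)$. By joint convexity of relative entropy, applied to an optimal coupling, $\mathrm{KL}(p\|p_A)\le\frac s2W_2^2(\nu,\nu_A)$. This proves the second claim.
\end{proof}

\begin{lemma}[Random sections]\label{lem:section}
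Let $\nu$ be isotropic and log-concave. Let $S$ be closed and convex, with $\nu(S)\ge e^{-\kappa}$ and $\kappa\ge1$, and let $b$ be the mean of $\nu_S$. Take any $R\ge\sqrt\kappa$, and define $\rho,m,D$ by~\eqref{eq:par2}. Except with probability $Ce^{-cm}+1/D$, a $d\times m$ Gaussian matrix $U$ has the following property:
\begin{equation}\label{eq:section}
\text{for all }u\in b+R\B,\quad\{w\in\B:u+\rho Uw\in S\}\text{ has relative volume at least }D^{-2m}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Few directions are thin.} Let $\Sigma$ be the covariance of $\nu_S$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. By (K2), the marginal of $\nu_S$ on the first $j$ eigenvectors has density at most $e^\kappa C^j$. Its entropy is therefore at least $-\kappa-j\log C$. It is also at most the entropy of a Gaussian with the same covariance. Hence, for an absolute constant $c_0\in(0,1)$,
\begin{equation}\label{eq:det}
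\prod_{i\le j}\sqrt{\lambda_i}\ge e^{-\kappa}c_0^{\,j}\qquad(1\le j\le d).
\end{equation}
In particular, the span $E$ of the eigenvectors with $\sqrt{\lambda_i}<c_0/e$ has dimension at most $\kappa$.

\emph{The other directions contain a Gaussian.} Let $\|\cdot\|$ be the gauge of $S-b$. It is finite by (K1). We have $\|X'-b\|\le1$ for $X'\sim\nu_S$, so (K4) gives $\E\|\Sigma^{1/2}g\|\le L$ for a Gaussian vector $g$. The covariance of $(c_0/e)g_{E^\perp}$ is at most $\Sigma$, so Jensen's inequality gives $\E\|g_{E^\perp}\|\le eL/c_0$.

Take $c_1=c_0/(5e)$. Then $\rho g_{E^\perp}\in S-b$ with probability at least $\frac45$, and $|g_E|\le2\sqrt\kappa$ with probability at least $\frac34$. So there is a compact convex set $A\subseteq(S-b)/\rho$ such that $\dist(g,A)$ has median at most $2\sqrt\kappa$.

\emph{The sections are nonempty.} Apply (K5) to the support function $h_A$. We have $\ip{g}{y}+h_A(y)\ge-\dist(-g,A)$ for all unit $y$. Also $2\sqrt\kappa\le2R/\rho\le\sqrt m/4$ when $C_1$ is large. By Gaussian concentration, $|g'|>\frac34\sqrt m$ and $\dist(-g,A)<\frac12\sqrt m$ except with probability $Ce^{-cm}$. So, except with probability $Ce^{-cm}$, we have $h_A(y)+|U^\top y|\ge2R/\rho$ for all unit $y$. This gives
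\begin{equation}\label{eq:fat}
S-\rho U\B\ \supseteq\ b+2R\B .
\end{equation}

\emph{The sections are large.} Except with probability $1/D$, we have $\|U\|_2\le D$. Let
\[
\mathcal E=\{w\in\B:|\Sigma^{-1/2}\rho Uw|\le1/3\}.
\]
By (K1), $b+\rho U\mathcal E\subseteq S$. For $i\le\min(m,d)$, the $i$th largest singular value of $\Sigma^{-1/2}\rho U$ is at most $D/\sqrt{\lambda_i}$. By~\eqref{eq:det}, the relative volume of $\mathcal E$ is thus at least
\[
\prod_{i\le\min(m,d)}\min\{1,\sqrt{\lambda_i}/(3D)\}\ge e^{-\kappa}\big(c_0/(3D)\big)^m .
\]
Given $u\in b+R\B$, use~\eqref{eq:fat} to choose $w_1\in\B$ with $2u-b+\rho Uw_1\in S$. By convexity, $u+\rho Uw\in S$ for all $w\in\frac12(w_1+\mathcal E)$. Since $\kappa\le m$ and $D$ is large, this set has relative volume at least $D^{-2m}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\tau=q_N$. The set $S$ is fixed throughout, and we track the potential
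\[
\Phi_k=\log\big(1/\nu_k(S)\big)\ge0,\qquad \Phi_0\le\log N\le\kappa/20 .
\]
We call an event \emph{rare} if its probability, under the conditioning in force, is at most $C(e^{-cm}+1/D)$, with $C,c$ independent of $C_1$. Since $KJ=O(\kappa)$, any $O(KJ)$ rare events have total probability at most $1/20$ when $C_1$ is large.

In the next two lemmas we fix a step $k$ with $\Phi_k\le\kappa$ and condition on the past. We work in coordinates where $\nu_k$ is isotropic. Let $b$ be the mean of $(\nu_k)_S$. By Lemma~\ref{lem:noise}, $|b|\le8L\kappa\le D/4$.

\begin{lemma}\label{lem:direction}
Outside a rare event, the pair $(U,z)$ is of one of two types.
\begin{itemize}
\item[(A)] Given $(U,z)$, each call of \textsc{Solve} stores a point of $S$, outside a rare event.
\item[(B)] There is a unit vector $y$, determined by $(U,z)$, with $\ip{y}{b}\ge R-1$. Given $(U,z)$, each call satisfies, outside a rare event,
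\begin{equation}\label{eq:close}
\bigg|V_j\hat w_j'-\frac{V_jV_j^\top y}{|V_j^\top y|}\bigg|\le D^{-2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Assume that~\eqref{eq:section} holds and that $z$ was not reset. The function $\tilde F$ of~\eqref{eq:relaxed} is convex, finite on $\frac13\B$, and at most $\tau$ on $b+R\B$.

We will use the following consequence of~\eqref{eq:section}. Suppose $x=(1-\theta)x_0+\theta u$, with $u\in b+R\B$ and $0<\theta<1$. Mixing a minimizer $w$ for $x_0$ with the section at $u$ shows that
\begin{equation}\label{eq:mix}
F(x+\rho Uw)\le(1-\theta)\tilde F(x_0)+\theta\tau
\end{equation}
on a set of $w\in\B$ of relative volume at least $\theta^mD^{-2m}$.

Put $\lambda=D^{-28}$ and $z_1=z+\lambda b$. For a given call, write $V=V_j$ and assume $\|V\|_2\le D$. Then $z+D^{-30}V\B\subseteq z+D^{-29}\B$. Before the reset, the conditional density of $z$ on any line is at most $D^2$. So a set that meets each line of a fixed direction in length at most $\ell$ has probability at most $D^2\ell$.

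\emph{Type A: $\tilde F(z_1)\le\tau$.} On each line parallel to $b$, the points $z$ with $\tilde F(z+\lambda b)\le\tau<\tilde F(z-\lambda b)$ have length at most $2\lambda|b|$, by convexity. So $\tilde F(z-\lambda b)\le\tau$ outside a rare event.

Every $x\in z+\lambda\B$ has the form $(1-\lambda)(z-\lambda b)+\lambda u$ with $|u-b|\le2$. By~\eqref{eq:mix}, the pairs $(w,w')$ that give points of $S$ have relative volume at least $D^{-30m}$. By Lemma~\ref{lem:solve}, they cannot all be better than the output. Hence the stored point lies in $S$.

\emph{Type B: $\tilde F(z_1)>\tau$.} For $x\in z+\lambda\B$ we can write $z_1=(1-\lambda)x+\lambda u$ with $|u-b|\le2$. Hence $\tilde F(x)>\tilde F(z_1)>\tau$.

Let $x\in(z+\lambda\B)\cup\{z_1\}$ and $g\in\partial\tilde F(x)$. Then $\ip{g}{u-x}<0$ for all $u\in b+R\B$, and so $-\ip{g}{b}>(R-1)|g|$. We \emph{normalize} such a subgradient by scaling it so that $\ip{g}{b}=-1$. Its norm is then at most $1$.

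Almost surely, $\tilde F$ is differentiable at $z_1$. Let $\xi$ be its normalized gradient there, and put $y=-\xi/|\xi|$. Then $\ip{y}{b}\ge R-1$ and $|\xi|\ge1/D$.

We claim that, outside a rare event, every normalized subgradient $\xi'$ at a point $x\in z+\lambda\B$ satisfies
\begin{equation}\label{eq:flat}
|\xi'-\xi|\le D^{-10}.
\end{equation}
Put $H=D^{-16}$. Consider the vectors $u=\pm e_i+tb$ with $t\in D^{-11}\mathbb Z\cap[-2,2]$. There are at most $D^{12}$ of them, and each has norm at most $D$. Call $z_1$ \emph{bad for $u$} if $\ip{\nabla\tilde F(z_1)}{u}<0$ but $\tilde F(z_1+Hu)>\tilde F(z_1)$. A convex function on a line decreases up to any point where its derivative is negative. So two bad points on a line parallel to $u$ are less than $H|u|$ apart. The probability that $z_1$ is bad for some $u$ is thus at most $D^{12}\cdot D^2\cdot HD=1/D$.

Suppose $z_1$ is bad for no $u$. Given $i$ and a sign, choose $t$ in the grid with $\pm\xi_i<t\le\pm\xi_i+D^{-11}$. Then $\ip{\xi}{u}<0$, so $\tilde F(z_1+Hu)\le\tilde F(z_1)<\tilde F(x)$. Hence $\ip{\xi'}{z_1+Hu-x}\le0$. Since $|x-z_1|\le D^{-27}$, this gives $\pm\xi_i'\le t+D^{-11}\le\pm\xi_i+2D^{-11}$. The claim~\eqref{eq:flat} follows.

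Now put $\chi=|V^\top y|$ and $w^*=V^\top y/\chi$. Outside a rare event, $1\le\chi\le D$. Let $(\hat w,\hat w')$ be the output of the call, and put $\hat x=z+D^{-30}V\hat w'$. Suppose that
\begin{equation}\label{eq:contra}
\chi\,\ip{w^*}{w^*-\hat w'}>D^{-7}.
\end{equation}
Take any $w'\in\B$ with $|w'-w^*|\le D^{-9}$. Put $x=z+D^{-30}Vw'$ and $x_0=x-D^{-39}b$. Then $x_0\in z+\lambda\B$, and
\[
\ip{y}{x_0-\hat x}\ge D^{-37}-2D^{-38}\ge\tfrac12D^{-37},\qquad|x_0-\hat x|\le3D^{-29}.
\]
By~\eqref{eq:flat}, a normalized subgradient $\xi'$ at $x_0$ satisfies $\ip{\xi'}{x_0-\hat x}\le-\frac12D^{-38}+3D^{-39}<0$. Hence $\tilde F(x_0)<\tilde F(\hat x)$. Also $\tau<\tilde F(\hat x)$, and $\tilde F(\hat x)$ is at most the score of the stored point.

Apply~\eqref{eq:mix} with $\theta=D^{-39}$ and $u=x_0+b$. The admissible $w'$ have relative volume at least $D^{-10m}$. So the pairs $(w,w')$ that are strictly better than the output have relative volume at least $D^{-10m}D^{-39m}D^{-2m}=v$. By Lemma~\ref{lem:solve}, this is a rare event.

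Outside it,~\eqref{eq:contra} fails, and so $|\hat w'-w^*|^2\le2\ip{w^*}{w^*-\hat w'}\le D^{-6}$. Together with $\|V\|_2\le D$, this gives~\eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:drift}
Condition also on a pair $(U,z)$ of type B. There is an event $\mathcal G$, whose complement is a union of $O(J)$ rare events, such that
\[
\E[\Phi_{k+1}\mathbf 1_{\mathcal G}]\le\Phi_k-R/40 .
\]
\end{lemma}

\begin{proof}
Write $V_jV_j^\top y/|V_j^\top y|=\chi_jy+Z_{\perp,j}$ as in~\eqref{eq:est}, and let $g_0\sim\mathcal N(0,1)$ be independent of everything else. Then $Z=g_0y+J^{-1/2}\sum_jZ_{\perp,j}$ is a Gaussian vector of $\R^d$ independent of $X$. Put $Y=\sqrt sX+Z$.

Let $\mathcal G$ be the event that $|g_0|\le\frac14\sqrt m$ and that, for all $j$, inequality~\eqref{eq:close} holds and $\frac34\sqrt m\le\chi_j\le\frac32\sqrt m$. Then $\PP(\mathcal G)\ge0.9$. Since $\sqrt{sJm}=\frac18$, on $\mathcal G$ we have
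\[
\sqrt s\,(\hat Z-Z)=\mu y+r,\qquad\tfrac1{16}\le\mu\le\tfrac14,\qquad|r|\le D^{-2}.
\]
By~\eqref{eq:post}, $\nu_{k+1}(dx)$ is proportional to $e^{\ip{\mu y+r}{x}}\,\nu_k^Y(dx)$.

Define
\[
A=\{x\in S:\ip{y}{x}\ge\ip{y}{b},\ |x|\le D^2\},\qquad W=\int e^{|\ip{y}{x}|/4+|x|/D^2}\,\nu_k^Y(dx).
\]
By (K1), $\nu_k(A)\ge\nu_k(S)/e-e^{1-D}\ge\nu_k(S)/4$. Since $\E\nu_k^Y=\nu_k$, the tail bound in (K1) and the Cauchy--Schwarz inequality give $\E W\le2\sqrt e<4$. On $\mathcal G$ we have
\[
\nu_{k+1}(S)\ge\nu_k^Y(A)\,e^{(R-1)/16-1}/W .
\]
Both $\log(1/\nu_k^Y(A))$ and $\log W$ are nonnegative everywhere. So Lemma~\ref{lem:noise}, applied to $A$, yields
\begin{align*}
\E\Big[\Big(\Phi_{k+1}+\frac{R-1}{16}\Big)\mathbf 1_{\mathcal G}\Big]
&\le\E\log\frac1{\nu_k^Y(A)}+\E\log W+1\\
&\le\Phi_k+4+32sL^2(\kappa+2)^2\ \le\ \Phi_k+\frac R{50}.
\end{align*}
The last step uses $s\le1/(64C_1L^2R^3)$, $\kappa=R^2$ and $R\ge1000$. Finally, $0.9(R-1)/16-R/50\ge R/40$.
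\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call step $k$ \emph{live} if $\Phi_k\le\kappa$ and all earlier steps were productive. Call a step \emph{productive} if it is live, it is of type B, and its event $\mathcal G$ occurs. Put $\Psi_0=\Phi_0$ and
\[
\Psi_{k+1}=\begin{cases}
\Phi_{k+1}+(k+1)R/40&\text{if step $k$ is productive,}\\
0&\text{if step $k$ is live but not productive,}\\
\Psi_k&\text{if step $k$ is not live.}
\end{cases}
\]
At a live step, $\Psi_k=\Phi_k+kR/40$. By Lemma~\ref{lem:drift}, $\Psi$ is a nonnegative supermartingale.

Suppose every live step is productive. Then either a productive step ends with $\Phi_{k+1}>\kappa$, or all $K$ steps are productive. In both cases $\Psi_K\ge\kappa$. By Markov's inequality, this has probability at most $\Phi_0/\kappa\le1/20$.

Otherwise some live step is not productive. By Lemmas~\ref{lem:direction} and~\ref{lem:drift}, outside events of total probability at most $1/20$, that step is of type A and stores a point of $S$. So the output lies in $S$ with probability at least $0.9$.

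There are $KJ=O(\kappa)$ calls of \textsc{Solve}. Each has dimension $2m$ and $\log(1/v)=51m\log D$, so it costs $O(m^2\log^2D)$ comparisons. Since $m=O(L^2\kappa)$ and $\kappa=O(\log N)$, the stated bound follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sub}--\ref{thm:mix}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
(a) Take $\nu$ isotropic and put $\kappa=\log N$. The mean $b$ of $\nu_S$ satisfies
\[
\ip{\theta}{b}\le\log\E_{\nu_S}e^{\ip{\theta}{X}}\le\kappa+\sigma^2|\theta|^2/2
\]
for all $\theta$. Hence $|b|\le R:=\sigma\sqrt{2\kappa}$, and $R\ge\sqrt\kappa$ because $\sigma\ge1$. Apply Lemma~\ref{lem:section} with this $R$ and $u=0$. It suffices to make one call of \textsc{Solve} for $w\mapsto F(\rho Uw)$ on $\{w\in\B:\rho Uw\in\Omega\}$, with $v=D^{-2m}$ and $\beta=1/D$. This costs $O(m^2\log^2D)$ comparisons, where $m=O(\sigma^2L^2\kappa)$.

(b) We use the theorem of Zhang, Zhang, Qi and Lin~\cite{zhang} at accuracy $1/n$. It states that, for large $n$, finding a $1/n$-suboptimal point with probability at least $\frac12$ for every convex $2$-Lipschitz function $f$ on $\B\subset\R^n$ requires $cn^2/\log n$ exact value queries.

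After one query we may assume $f(0)=0$. For $x\in\R^n$, put $t(x)=\max(1,|x|)$ and $F(x)=t(x)\,[f(x/t(x))+4]$. The perspective $t\,[f(x/t)+4]$ is jointly convex, and it is nondecreasing in $t$ for $t\ge t(x)$. So $F$ is a partial minimum of a convex function, and hence is convex. It is also Lipschitz. One value of $f$ gives one value of $F$, and $F(x/t(x))\le F(x)$. Extend $F$ to $\R^d$ by ignoring the other coordinates.

The set $\{F\le\min F+1/n\}$ contains a ball of radius $1/(5n)$ inside the unit ball of $\R^n$. Its Gaussian measure is thus at least $e^{-Cn\log n}$. This is at least $1/N$ for $n=\lfloor c\log N/\log\log N\rfloor$. Matching best-of-$N$ for $F$ therefore yields a $1/n$-suboptimal point of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Take $s=1/\delta$ and $Y=\sqrt sX_0+Z$. By Lemma~\ref{lem:noise}, $\E\log(1/\nu^Y(S))\le33L^2(\log N)^2/\delta$. So, with probability at least $0.95$,
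\[
\nu^Y(S)\ge e^{-\kappa'},\qquad\kappa'=660L^2(\log N)^2/\delta .
\]
The law $\nu^Y$ is $1/\delta$-strongly log-concave. Let $B$ be the ball of radius $\sqrt\delta(\sqrt d+2\sqrt{\kappa'})$ around its mean. Concentration for strongly log-concave laws gives $\nu^Y(B)\ge1-e^{-2\kappa'}$.

Given $Y$, the point $X_0$ has law $\nu^Y$. If $X_0\notin B$, return $X_0$. Otherwise apply Theorem~\ref{thm:main} to the log-concave law $(\nu^Y)_B$ at level $N'=2e^{\kappa'}$. On the event above, this law gives $S$ mass at least $1/N'$, so its $1/N'$-quantile is at most $q_N$. The failure probability is at most $0.05+e^{-2\kappa'}+0.1<0.2$. The distance from the output to $X_0$ is at most the diameter of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Some component gives $S$ mass at least $1/N$. So it suffices to run Algorithm~\ref{alg} on each component and keep the best output.

The lower bound is a standard adaptive sensing argument~\cite{acd}. Let $\nu$ be the equal mixture of the uniform laws on the balls $e_i+M^{-1}\B$ in $\R^M$. Let $F(x)=\ip{g-\mu e_{i^*}}{x}$, where $g$ is a Gaussian vector, $i^*$ is a uniform index and $\mu=10\sqrt{\log M}$. With probability $1-o(1)$ we have $\max_i|g_i|\le2\sqrt{\log M}$. Then every point of ball $i^*$ is better than every point of the other balls. So matching best-of-$N$ identifies $i^*$.

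We may assume that the algorithm is deterministic. Since $F$ is linear, we may also assume that it makes $T\le M$ orthonormal queries $u_1,\dots,u_T$. Let $P_i$ be the law of the answers when $i^*=i$, and let $P_0$ be their law when $\mu=0$. Under $P_i$, the $t$th answer is conditionally $\mathcal N(-\mu u_{t,i},1)$. By the chain rule,
\[
\frac1M\sum_i\mathrm{KL}(P_0\|P_i)=\frac{T\mu^2}{2M}.
\]
By Pinsker's inequality, $i^*$ is identified with probability at most $1/M+\sqrt{T\mu^2/(4M)}$. Hence $T\ge cM/\log M$.
\end{proof}

\section{Related Background}\label{app:related}

\subsection{Black-box Guidance of Diffusion Models}

Steering a diffusion model by shifting its injected noise is the idea of~\cite{lyu}. Yeh, Lee and Chen~\cite{yeh} build each noise increment as a score-weighted combination of Gaussian candidates, and our $\hat Z$ has the same form. Tan et al.~\cite{tan} give a practical method aimed at query efficiency. Willis et al.~\cite{willis} optimize in the span of a few latent seeds. Moitra, Risteski and Rohatgi~\cite{mrr} study the complementary question of when alignment is computationally tractable. We know of no earlier guarantee of matching best-of-$N$ with polylogarithmically many queries for all convex scores.

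\subsection{Black-box Optimization}

Global convex minimization from exact values takes $\tilde O(d^2)$ queries~\cite{protasov,lsv}. This was shown to be optimal in 2026, for deterministic algorithms~\cite{kerger} and for randomized ones~\cite{zhang}. For the uniform law on a convex body, that task is the case $N=\epsilon^{-d}$ of ours, where $\epsilon$ is the relative accuracy. Our upper bounds improve on earlier work when $\log N$ is much smaller than $\sqrt d$, or much smaller than $d$ in the sub-Gaussian case.

Random subspaces are a standard tool in high-dimensional optimization~\cite{rembo}. The probability that one meets a sublevel set has been studied through conic geometry and Gordon's theorem~\cite{cartis,larsen}. Lemma~\ref{lem:section} uses the same principle. It requires only a lower bound on the measure of the set, and for this it relies on the recent theorems (K2) and (K4). Applied once, with $R=8L\kappa$, it gives exponent $4$ for general log-concave laws. The sequential update lowers the exponent to $3$.

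\end{document}
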